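# Bounded cooperation under best-response learning with memory one in a high-stakes prisoner's dilemma with many actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the infinite batch limit, Q-learners with one-period memory follow best-response dynamics, and the likelihood that they learn to cooperate is the size of a basin of attraction. Such basins have been computed for two or three actions. We bound them for any number $k$ of actions, in a prisoner's dilemma with cooperation levels $0,\dots,k-1$ and high stakes: the discount factor $\delta$ and the benefit-to-cost ratio $\gamma$ satisfy $\delta\gamma\ge 2k$. Every level of mutual cooperation is then an absorbing outcome. Yet from uniformly random initial strategies, the probability that any level $x$ or higher survives in the limit is at most $Cx^{-\beta}$, with absolute constants $C,\beta>0$. The bound includes all limit cycles. For fixed $x$ the probability stays away from zero as $k\to\infty$, so learned cooperation is of order one. A second, simpler theorem treats continuous pricing games with unique and convergent static best replies, such as the logit duopoly. Alternating learners who start at random and ignore gains below a small fixed tolerance stop near the Nash price, with probability tending to one as the grid is refined.

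## 1 Introduction

Pricing algorithms based on Q-learning with memory can settle on prices above the competitive level [6]. Several theorems now confirm that such outcomes are possible. They give convergence to collusion from suitable initial conditions [5, 7], and local convergence to strict finite-recall equilibria [3]. They leave open how large the basins of these equilibria are (see the discussion in [10]). This determines whether algorithms that were not set up to collude are likely to do so.

Meylahn and Janssen [14], building on Usui and Ueda [16], reduced the question to one about a finite graph. A learner that uses very long batches replaces its strategy by a best response, so learning follows the edges of a *best-response network*. They computed this network for three two-action games and proposed its basins, and games with more actions, for further study.

Meylahn subsequently computed the basins for two and three prices [12, 13]. Martucci et al. [10] bound them for soft updates with two actions and two states. Three prices already give 101 equilibria as the discount factor varies [8], and with $k$ actions the network has $k^{k^2}$ nodes, so enumeration cannot go much further. Simulations of ordinary Q-learning show less collusion on finer grids, which has been attributed to a fixed exploration budget [15]. We know of no earlier bound on the basins that holds for arbitrarily many actions.

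This article gives two results.

1. In a prisoner's dilemma with $k$ levels and high stakes, the highest action that survives from a uniformly random start has a tail bound independent of $k$ (Theorem 1). All absorbing states and limit cycles that use a fixed fraction of the available cooperation therefore attract, together, a vanishing fraction of the network. Best responses are exact here, so the cause is not a lack of exploration.
2. In a class of fixed pricing games that includes the logit duopoly, learners with a small fixed tolerance stop near the Nash price on fine grids (Theorem 2). This result is much easier, since it involves only a bounded number of batches.

The mechanism is the following. A best response treats two states alike whenever the opponent does, an observation that goes back to work on finite automata [1]. Learning can therefore only merge the level sets of the initial strategy. A high level of cooperation needs a reward that is hard to obtain, which means a sparse level set, and merging makes level sets dense.

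The difficulty is that the initial level sets are sparse enough, and that the dynamics run deterministically and forever in a single random table. We must show that *every* sparse set is absorbed before the randomness of the table is used up. We do this by comparison with a coalescent. Measuring time by collision probabilities is standard for coalescents and iterated random maps [9, 11]. Here the law of each map also depends on the sets that have formed so far.

Section 2 defines the model and Section 3 develops the method. Section 4 proves the two theorems, Section 5 treats other updating schedules, and Section 6 concludes.

## 2 Setting

### 2.1 Model

Two players repeatedly choose actions in $A=\{0,\dots,k-1\}$, with $k\ge2$. A player who chooses $a$ against $b$ receives
$$u(a,b)=\gamma b-a .$$
Payoffs are discounted by $\delta\in(0,1)$. Except in Section 4.2, we assume high stakes:
$$\delta\gamma\ge 2k. \tag{H}$$
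Thus one more unit received in the next round outweighs any saving in the present one. For $k=2$ this lies in the region of [14] where All-D, Grim Trigger and Win-Stay-Lose-Shift are all absorbing.

A strategy is a map $\sigma:A\times A\to A$. Its arguments are the player's own last action and the opponent's last action.

### 2.2 Learning

Against $\sigma$, the optimal Q-values in state $(x,y)$ solve
$$Q((x,y),a)=u(a,b)+\delta\max_{a'}Q((a,b),a'),\qquad b=\sigma(y,x).$$
The best response $\mathrm{BR}(\sigma)$ plays a maximizing action in every state, with ties going to the lowest action. As in [14], one batch of infinite size replaces a strategy by the best response to the opponent. The best-response network has the edges $\sigma\to\mathrm{BR}(\sigma)$.

Let $\sigma_0$ be uniformly distributed, as it is when the initial Q-values are i.i.d. and continuously distributed. Put $\sigma_{t+1}=\mathrm{BR}(\sigma_t)$ and
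$$\Lambda(\sigma_0)=\limsup_{t\to\infty}\ \max_{x,y}\sigma_t(x,y).$$
This is the highest action used, in any state, on the cycle that $\sigma_0$ eventually enters.

## 3 Method

### 3.1 Best responses merge classes

Let the two players own $\sigma_0,\sigma_1,\dots$ alternately, and view the states as the *cells* of a $k\times k$ table. The *colour* of a cell is the action that $\sigma_0$ prescribes there. Colours are independent and uniform.

When the owner of $\sigma_t$ plays $b$, the responder can reach $k$ cells, which we index by the responder's action. They form a row or a column, according to the parity of $t$, and we call it *line* $b$.

**Lemma 1.** *(a) For any payoff function $u$, the action of $\sigma_t$ in a cell depends only on its colour. Call the set of colours giving the same action a* class*, and that action its* position*. Let $j[a]$ be the class of cell $a$ in the line $b_j$ of class $j$, and let $W$ solve*
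$$W(j)=\max_a\{u(a,b_j)+\delta W(j[a])\}. \tag{3.1}$$
*In step $t$, from $\sigma_t$ to $\sigma_{t+1}$, each class moves to its smallest maximizer. Classes arriving at the same position merge.*

*(b) Under (H), suppose the highest class has a cell in the line of every class. Then every class moves to the index of the first such cell.*

*Proof.* The Q-values of a state depend only on the opponent's action there, which gives (a) by induction.

For (b), let $1$ be the highest class and $x_j$ the index in question. Put $W(j)=\gamma b_j-x_j+\delta W(1)$. Then $\delta(W(1)-W(j))\ge\delta(\gamma-k+1)>k$ for $j\ne1$. Hence $W$ solves (3.1), with unique maximizers $x_j$. ∎

The *mass* of a set of colours is its size divided by $k$. We write $\mu_j$ for the mass of class $j$, $n_t$ for the number of classes, and $S_t=\sum_j\mu_j^2$. The lines of the classes are called *occupied*.

### 3.2 Revealing the initial strategy

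We reveal colours one at a time, each time learning all cells of that colour. Whatever has been revealed, the other cells are independent and uniform over the remaining colours. Give each cell a *label*, the rank of its colour in the order of revelation. The labels are then independent and uniform on $\{1,\dots,k\}$, even if the order is chosen adaptively.

Below, $c,C$ are positive absolute constants that may change from line to line. The absolute constants $c_0,c_1,\alpha$ are fixed in Lemmas 3–5. After them we choose $\eta\in(0,10^{-3})$ small enough, and put $\zeta=\eta^3$. Finally $X$ is large, and $k>X$.

**The scale and the leaders.** We follow a decreasing scale $N_t$, with $N_0=k$, which acts as the effective number of classes. At time $t$ write $N=N_t$, $n=n_t$ and
$$L=\lceil\log^2N\rceil,\qquad \ell=\min\{k,\lceil N^{1.03}\rceil\}.$$
The $L$ highest classes are the *leaders*, numbered from the top. The others are *followers*. In step $t$ we reveal the unrevealed colours of the leaders, leader by leader. Cells revealed before step $t$ are *old*.

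Let $q_j$ be the fraction of previously unrevealed colours that lie in leader $j$, and let $q=\sum_jq_j$. A leader *occurs* in a line if it has a cell among the first $\ell$.

**The restricted problem.** Let $W$ solve (3.1) on the leaders, allowing only leader cells of index below $\ell$. If some leader's line has no such cell, put $W(j)=\gamma b_j$ for all leaders instead. A line *selects* the smallest index $a<\ell$ that maximizes $\delta W(j)-a$ over its leader cells, where $j$ is the leader at index $a$.

An *ideal line* has $\ell$ independent cells, each belonging to leader $j$ with probability $q_j$. Given $W$, let $\nu(a)$ be the probability that it selects $a$. Define
$$\kappa_t=\sum_a\nu(a)^2,\qquad \frac1{N_{t+1}}=\frac1{N_t}+\kappa_t,\qquad \Psi(y)=\sum_a\big(1-e^{-y\nu(a)}\big).$$
Let $D$ be the event that leader 1 occurs in its own line, and put
$$g_t=\mathbf 1_D\min\{1,Nq_1\}.$$
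The step is *plain* if $q_1\ell\ge\log^2N$.

Let $\mathcal F_t$ be the information available before step $t$. Let $\mathcal G_t$ add the leader cells in the leaders' lines. It determines $\nu$, $g_t$ and $N_{t+1}$.

**Regular times.** The letter $M$ always denotes a power of two. Time $t$ has *level* $M$ if $M/2<N_t\le M$, and $t_M$ is the first time with $N_t\le M$. From time $t_M$ on, a class is *$M$-marked* if it contains a class that had mass at least $1/(2n_{t_M})$ at time $t_M$.

Time $t$ is *regular* if all earlier steps were typical, in the sense of Lemma 4, and the following hold.

- **(R1)** $S_t\le2/N$ and $n\le N^{1+\eta}$.
- **(R2)** Each leader has mass at least $N^{-1.02}$, and their total mass is at most $N^{\zeta-1}$. No leader contains a colour revealed in a step $v$ with $N_v\le N^4$.
- **(R3)** In *the square* of cells with both coordinates below $N^{1.04}$, each row and column has at most $N^{0.07}$ old cells. None of these was revealed in a step $v$ with $N_v>N^4$.
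- **(R4)** For each $M$, at most $M^{2\eta}$ times up to $t$ have level $M$.
- **(R5)** Whenever $N\le M<k$, we have $\prod_{v=t_M}^{t-1}(1-c_1g_v)\le3M^{2\zeta}(N/M)^\alpha$.
- **(R6)** The sum of $N_v\kappa_v$ over the non-plain steps $v<t$ with $N_{v+1}<k^{1-\eta/3}$ is at most $1/4$.

Time 0 is regular. Let $T$ be the first time that is not regular or has $N_T\le X$. At time $T$ we reveal all remaining colours, class by class if $T$ is regular.

By (R4),
$$\sum_{v<T:\ N_v\ge y}N_v^{-p}\le y^{3\eta-p}\qquad(y\ge\sqrt X,\ \ 4\eta\le p\le2). \tag{3.2}$$
In particular, steps with $N_v\ge y$ reveal total mass at most $y^{-0.995}$. At a regular time $t\le T$ we therefore have
$$N/2\le n\le\ell,\qquad \mu_j/2\le q_j\le2\mu_j,\qquad q_j\ell\ge1,\qquad q\le2N^{\zeta-1}. \tag{3.3}$$
Since $\kappa_t\le\max\nu\le q$, we also have
$$N_{t+1}\ge N_t^{1-\zeta}/3\qquad(t<T). \tag{3.4}$$
Thus all scales up to time $T$ exceed $\sqrt X$.

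After a typical step all positions are below that step's $\ell$. So at a regular time the first $\ell$ cells of each occupied line lie in the square. By (R2) and (R3), no old cell of the square belongs to a leader. Given $\mathcal F_t$, the occupied lines are independent, and a given leader occurs in a given one with probability at least $1/2$. Finally, a step with $\ell<k$ is plain.

### 3.3 The law of a new position

Let $i^*$ be the first leader that maximizes $W$. Call a leader *good* if $i^*$ occurs in its line. If $l$ is good and $j>l$, then
$$W(l)\ge\gamma b_l-(k-1)+\delta W(i^*),\qquad W(j)\le\gamma b_j+\delta W(i^*).$$
By (H),
$$\delta\,(W(l)-W(j))>k. \tag{3.5}$$
So any cell of $l$ is preferred to any cell of $j$. Inequality (3.5) also holds under the convention $W(j)=\gamma b_j$.

**Lemma 2.** *Let $t<T$.*

*(a) $(1-q)\nu(a)\le\nu(a+1)\le\nu(a)$ for $a+1<\ell$, and $\sum_a\nu(a)\ge1-e^{-L}$.*

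*(b) $\mathbb P(D\mid\mathcal F_t)\ge1/2$. On $D$ we have $\nu(a)\ge q_1(1-q_1)^a$ for $a<\ell$. In particular $g_t\le4N\kappa_t$.*

*(c) $\mathbb E[\kappa_t\mid\mathcal F_t]\le C\sum_je^{-cj}q_j$.*

*Proof.* (a) For $d\ne0$, let $\pi_j(d)$ be the sum of $q_i$ over the leaders $i$ whose cell at index $a+d$ would be preferred to a cell of $j$ at index $a$. It does not depend on $a$, is nonincreasing in $d$, and is at most $q$. We have
$$\nu(a)=\sum_jq_j\prod_{a'<\ell,\ a'\ne a}\big(1-\pi_j(a'-a)\big). \tag{3.6}$$
Passing from $a$ to $a+1$ replaces the factor $1-\pi_j(\ell-1-a)$ by $1-\pi_j(-a-1)$. The total mass of $\nu$ is $1-(1-q)^\ell$, and $q\ell\ge L$.

(b) The probability bound was noted above. On $D$ we have $(1-\delta)W(1)\ge\gamma b_1-k+1$, while $(1-\delta)W(i^*)\le\gamma b_{i^*}$. Hence $i^*=1$, which also holds under the convention. So leader 1 is good, and a line in which it occurs selects its first cell. Summing squares and using $q_1\ell\ge1$ gives $\kappa_t\ge q_1/4$.

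(c) Let $m_j$ be the number of good leaders $l<j$. By (3.5) and (3.6),
$$\kappa_t\le\nu(0)\le\sum_jq_je^{-m_j/2}.$$
For $i\le j$, independence of the lines gives $\mathbb E[e^{-m_j/2};\,i^*=i\mid\mathcal F_t]\le e^{-c(j-1)}$. By (3.5), the event $i^*=i$ requires that $i$ occurs in no line of a leader $l<i$, so it has probability at most $2^{1-i}$. Use this for $i>j$ and sum over $i$. ∎

The next lemma will show that light classes disappear faster than classes in general.

**Lemma 3.** *There is $c_1\in(0,1/2)$ such that, for $t<T$, $y\ge N/4$ and $0<G<y$,*
$$\frac{\Psi(y)}{\Psi(G)}-1\le(1-c_1g_t)\Big(\frac yG-1\Big).$$
*Consequently $\Psi(y)\le(1-c_1g_t)y$ and $\Psi'(y)\le(1-c_1g_t)\Psi(y)/y$.*

*Proof.* Both $x/(e^x-1)$ and $(1-e^{-x})/x$ are at most $1/(1+x/2)$. Apply these bounds at $x=G\nu(a)$ and $x=(y-G)\nu(a)$ respectively. With weights $w(a)=1-e^{-G\nu(a)}$, we obtain
$$\Psi(y)-\Psi(G)\le\Big(\frac yG-1\Big)\sum_a\frac{w(a)}{1+y\nu(a)/2}.$$
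This settles the case $g_t=0$.

On $D$, put $h=\min\{q_1,1/y\}/4$, so that $yh\ge g_t/16$. It suffices to show that the indices with $\nu(a)\ge h$ carry a fixed fraction of the weight. The indices $a<1/q_1$ have $\nu(a)\ge q_1/4$ and total weight at least $c\min\{G,1/q_1\}$. If $a_0$ is the first index with $\nu(a_0)<h$, Lemma 2(b) gives
$$\sum_{a\ge a_0}\nu(a)\le(1-q_1)^{a_0}<h/q_1 .$$
The indices $a\ge a_0$ therefore have weight at most $Gh/q_1\le\min\{G,1/q_1\}$.

The two consequences follow by letting $G\downarrow0$ and $G\uparrow y$. ∎

### 3.4 One step of the dynamics

Fix $t<T$ and condition on $\mathcal G_t$. Let $Z_i$ be the index selected by the line of follower $i$. These variables are independent.

**Comparison with ideal lines.** If cell $a$ of that line is old, then $\mathbb P(Z_i=a)=0$. Otherwise $\mathbb P(Z_i=a)$ is given by (3.6) with the factors of old cells removed. It then lies between $\nu(a)$ and $(1+N^{-0.9})\nu(a)$.

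We can therefore couple the $Z_i$ with independent selections $Y_i$ of ideal lines, so that $Z_i=Y_i$ whenever $Y_i$ is the index of a cell that is not old. Otherwise, including when the ideal line selects nothing, call $i$ *displaced*. Then
$$\mathbb P(i\text{ displaced})\le N^{-0.9},\qquad \mathbb P(i\text{ displaced},\,Z_i=a)\le N^{-0.9}\nu(a). \tag{3.7}$$
We generate the $Y_i$ from the $Z_i$ with independent randomness and include them in $\mathcal F_{t+1}$.

**The highest ideal positions.** Let $z$ be the largest index with $\nu([z,\ell))\ge N^{-1/2}$. This tail is at most $2N^{-1/2}$. We claim that $\nu(a)\le2/n$ for $a\ge z$. For $a\ge\ell/2$ this follows from monotonicity. For $z\le a<\ell/2$, Lemma 2(a) gives $\nu(a)N^{0.9}/2\le2N^{-1/2}$, which is stronger.

Let $I_j$ be the set of followers sharing the $j$th highest value of $Y$ in $[z,\ell)$, or the empty set if there is no such value. Expose the indices from the top down to $z$. The number of followers at each is conditionally binomial with mean at most 3, so its mean given that it is positive is at most 4. With exchangeability of the $Y_i$, we obtain:

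> **(U)** Given $\mathcal G_t$, we have $\mathbb E|I_j|\le4$. Given also their sizes, $I_1,\dots,I_L$ are uniformly random disjoint sets of followers.

**Lemma 4.** *There is $c_0>0$ with the following property. For $t<T$ there is an event in $\mathcal F_{t+1}$, of probability at least $1-N^{-c_0}$ given $\mathcal F_t$, on which:*

*(a) Every class moves to the index its line selects. If the step is plain, $D$ holds.*

*(b) The $L$ highest new classes are the unions of the classes in $I_1,\dots,I_L$, in this order.*

*(c) Let $G\ge N^{0.9}$ be the number of all classes, or of $M$-marked classes for some $M<k$ with $N\le M\le N^2$. The corresponding number at time $t+1$ lies within $(1\pm N^{-1/4})\Psi(G)$.*

*(d) $S_{t+1}\le S_t+\kappa_t+N^{-6/5}$.*

We call the step *typical* if this event occurs.

*Proof.* Fix $m\le L$, a leader $i$ and an occupied line. Except with probability $Ce^{-cm}$, leader $i$ occurs in the lines of at least $m/3$ of the first $m$ leaders, not counting the fixed line. The fixed line misses all of those leaders with probability at most $e^{-cm}$. A union bound over $i$ gives
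$$\mathbb P(\text{no good leader }l\le m\text{ occurs in the fixed line}\mid\mathcal F_t)\le CLe^{-cm}. \tag{3.8}$$

(a) Take $m=L$. Except with probability $N^{-1}$, a good leader occurs in every occupied line, and in a plain step so does leader 1.

Extend $W$ to the followers by the restricted form of (3.1). Then (3.5) also holds for followers $j$, so a follower's cell is never optimal. If $\ell<k$, the step is plain, $i^*=1$, and every occupied line has a cell of leader 1 before index $\ell$. Later cells are then never optimal. Hence $W$ solves the unrestricted equation (3.1) with the same maximizers.

(b) By (3.7) and (R3), the expected number of displaced followers with $Y_i\ge z$ or $Z_i\ge z$ is at most
$$2N^{-1/2}(N^{0.07}+nN^{-0.9})\le N^{-1/3}.$$
The number of distinct values of $Y$ in $[z,\ell)$ has mean at least $c\sqrt N$. Its variance is at most its mean, because the events that two given indices are hit are negatively correlated. So it is at least $L$, except with probability $CN^{-1/2}$.

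It remains to show that the present leaders move below $z$. This needs a separate argument, since their lines determine $W$. Put $m=\lceil0.01\log N\rceil$ and fix a leader's line. Let $x_j$ be the first index of leader $j$ in it, or $\ell$ if $j$ does not occur. Except with probability $N^{-c}$:

1. a good leader $l\le m$ occurs in the line;
2. no leader cell has index in $[\ell-N^{0.9},\ell)$;
3. $\sum_{j\le m}q_jx_j\le3m$.

The first claim is (3.8), and the second follows from (3.3). For the third, read the cells that are not old in order. Let $h_a$ be the conditional probability that cell $a$ shows one of the first $m$ leaders for the first time. The process $\exp(\frac12\sum h_a)\,2^{-\#\text{first showings}}$ is a supermartingale. Hence $\sum h_a\le2m$ except with probability $(2/e)^m$. The sum in claim 3 is at most $\sum h_a+qN^{0.07}$.

Suppose the line selects index $x$, belonging to leader $j$. By claim 1 and (3.5), a cell of leader $i$ at index $a'$ could be preferred to it only if $i\le m$ and $a'<x_i$. Hence $\sum_{a'}\pi_j(a'-x)\le3m$, and (3.6) gives
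$$\nu(x)\ge q_je^{-4m}\ge N^{-1.1}.$$
By claim 2 and Lemma 2(a), $\nu((x,\ell))\ge cN^{-0.2}$. Thus $x<z$. Take a union bound over the $L$ leaders.

(c) We have
$$\Psi(G)\ge G(1-e^{-L})/(1+Gq)\ge GN^{-2\eta}. \tag{3.9}$$
Consider the number of distinct values of $Y$ among the followers being counted. Its mean is within $L+Gq$ of $\Psi(G)$, and its variance is at most its mean. By (3.7), at most $\sqrt N$ followers are displaced, except with probability $N^{-1/3}$. Now apply Chebyshev's inequality to each of the $O(\log N)$ collections.

(d) The sum of $\mu_i\mu_j\mathbf 1\{Z_i=Z_j\}$ over followers $i\ne j$ that select an index has mean at most $(1+N^{-0.9})^2\kappa_t$. Its variance is at most $C(S_t^2q+S_tq^2)\le N^{-2.9}$. Chebyshev's inequality bounds it by $\kappa_t+N^{-6/5}/2$, except with probability $CN^{-1/2}$.

In that case every merged group of followers has mass at most $N^{-0.45}$. Adding the leaders then increases the sum of squares by at most $N^{-1.4}$. ∎

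### 3.5 Many steps

Set $\kappa_T=0$ and $g_T=1$. For $1\le t\le T$ put $\rho_t=N_t/n_{t-1}$, which is $\mathcal G_{t-1}$-measurable.

**Lemma 5.** *On $\{1\le t\le T\}$,*
$$\mathbb E[N_t\kappa_t\mid\mathcal G_{t-1}]\le C\rho_t,\qquad \mathbb E[g_t\mid\mathcal G_{t-1}]\ge c\rho_t. \tag{3.10}$$
*Consequently, for each $M$,*
$$\mathbb E\sum_{1\le t\le T,\ t\text{ of level }M}\rho_t\le C. \tag{3.11}$$
*For a suitable absolute $\alpha\in(0,1)$, conditions (R4) and (R5) fail for this $M$ at time $T$ with probabilities at most $CM^{-\eta}$ and $M^{-\zeta}$, respectively.*

*Proof.* By (U), each set $I_j$ of step $t-1$ has expected mass at most $8/n_{t-1}$. Lemmas 2(c) and 4(b) then give the first bound in (3.10).

For the second, choose a uniform member of $I_1$, or a uniform follower if $I_1$ is empty. It is uniformly distributed over the followers of time $t-1$, and it lies in the new leader 1 if $t<T$. By Lemma 2(b), with sums over these followers,
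$$\mathbb E[g_t\mid\mathcal G_{t-1}]\ge\frac1{4n_{t-1}}\sum_i\frac{\mu_i}{1/N_t+\mu_i}\ge\frac1{4n_{t-1}}\cdot\frac{(\sum_i\mu_i)^2}{1/N_t+S_{t-1}}\ge c\rho_t .$$
The middle step is the Cauchy–Schwarz inequality.

The $\kappa_t$ of all but the last time of level $M$ sum to at most $1/M$. By Lemma 2(b), the $g_t$ of that level sum to at most 5. This gives (3.11).

If $t-1$ and $t$ both have level $M$, then $\rho_t\ge M^{-\eta}/2$. So the expected number of times of level $M$ is at most $CM^\eta$, and Markov's inequality handles (R4).

Finally, for $0<\theta\le1$,
$$(N_t/N_{t+1})^\theta e^{-g_t}\le1+\theta N_t\kappa_t-g_t/2 .$$
For a small absolute $\theta$, (3.10) shows that the product of the left-hand sides from time $t_M$ on is a nonnegative supermartingale. It exceeds $M^\zeta$ with probability at most $M^{-\zeta}$. If it never does, raise the resulting inequality to the power $c_1$ and use $N_{t_M}\ge M^{1-\zeta}/3$. This gives (R5) with $\alpha=c_1\theta$. ∎

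**Lemma 6.** *Let $t<T$.*

*(a) The fraction of classes with mass below $N_t^{-1.01}$ is at most $N_t^{-\alpha/300}$.*

*(b) If $k^{0.9}\le N_t\le k^{1-\eta/4}$, the fraction with mass below $2(\log^2k)/k$ is at most $k^{-\alpha\eta/8}$.*

*Proof.* Fix $M<k$ with $\sqrt M\le N_t\le M$. Let $O_v$ be the ratio of the number of unmarked classes to the number of $M$-marked classes at time $v$.

At time $t_M$ the marked classes have total mass at least $1/2$. By Cauchy–Schwarz and (R1) there are at least $N_{t_M}/8$ of them, so $O_{t_M}\le8n_{t_M}/N_{t_M}\le8M^\eta$. Lemmas 3 and 4(c) give
$$O_{v+1}\le(1+3N_v^{-1/4})(1-c_1g_v)O_v+3N_v^{-1/4}.$$
Inductively $O_v\le CM^\eta$, so the marked classes remain numerous enough for Lemma 4(c) to apply. By (3.2) and (R5), the fraction of classes at time $t$ with mass below $1/(2n_{t_M})$ is at most
$$Cn_{t_M}M^{3\zeta-1}(N_t/M)^\alpha+N_t^{-1/5}. \tag{3.12}$$

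For (a), there is nothing to prove if $N_t^{1.01}\ge k$. Otherwise take $N_t^{1.005}\le M<2N_t^{1.005}$ in (3.12) and use $n_{t_M}\le M^{1+\eta}$.

For (b), take $k^{1-\eta^2}\le M<2k^{1-\eta^2}$. Lemmas 3 and 4(c) give $n_{v+1}\le(1+N_v^{-1/4})(1-c_1g_v)n_v$. Apply (R5) at time $t_M$ with the largest power of two below $k$. It yields
$$n_{t_M}\le Ck^{1+2\zeta-\alpha\eta^2}\le k/(4\log^2k).$$
Now (3.12) is at most $Ck^{2\eta^2+3\zeta-\alpha\eta/4}+k^{-0.18}$, which proves (b). ∎

**Proposition 7.** *Time $T$ is regular with probability at least $1-X^{-\zeta/4}$.*

*Proof.* We bound each way in which regularity can first fail. Sums over levels run over $M\ge\sqrt X$.

*Atypical steps, (R4) and (R5).* By Lemmas 4 and 5, these contribute at most $C\sum_M(M^{2\eta-c_0}+M^{-\zeta})$. From now on we consider failures that follow typical steps.

*Condition (R2).* Use (U) in step $t-1$, whose number of leaders we denote by $L$.

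- The total mass of the new leaders is too large with conditional probability at most $8L\rho_tN_t^{-\zeta}$.
- Some new leader is too light with conditional probability at most $2LN_{t-1}^{-\alpha/300}$, by Lemma 6(a) and (3.4).
- By (R4), the colours revealed in steps with $N_v\le N_t^4$ lie in at most $N_{t-1}^{9\eta}$ classes. One of these enters $I_1\cup\dots\cup I_L$ with conditional probability at most $N_{t-1}^{-1/2}$.

Sum the first bound using (3.11), and the other two using (3.2). The total is at most $C\sum_MM^{-\zeta}\log^2M$.

*Condition (R3).* At a time of level $M$, old cells have labels at most $kM^{-0.99}$. Those revealed in steps with $N_v>N^4$ have labels at most $kM^{-3}$.

Consider the square of side $M^{1.04}$. Since labels are independent and uniform, it contains a label of the second kind with probability at most $CM^{-0.92}$. The number of labels of the first kind in one of its rows or columns is binomial with mean at most $2M^{0.05}$. By Chernoff's bound, (R3) contributes at most $C\sum_MM^{-0.9}$.

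*Condition (R6).* In a non-plain step $t<T$ we have $\ell=k$, and leader 1 has mass below $2(\log^2k)/k$. If the step is counted in (R6), then (R2) and (3.4) give $t\ge1$ and $k^{0.9}\le N_{t-1}\le k^{1-\eta/4}$.

By (U) and Lemma 6(b), a randomly designated member of $I_1$ is that light with probability at most $2k^{-\alpha\eta/8}$. This holds given the sizes of the $I_j$. Given also that member, each member of $I_2,\dots,I_L$ has mean mass at most $2/n_{t-1}$. Since $\kappa_t\le q$ and $n_{t-1}\le k$, the step contributes at most $Ck^{-\alpha\eta/8}(\log^2k)\rho_t$ in conditional expectation. By (3.11) and Markov's inequality, (R6) fails with probability at most $Ck^{-\alpha\eta/8}\log^3k$.

*Condition (R1).* This follows deterministically from the other conditions. The bound on $S_T$ is immediate from Lemma 4(d) and (3.2). For the other bound put $V_t=n_t/N_t^{1+\eta}$. While $N_t\ge k^{1-\eta/3}$, we have $V_t\le1/10$. In every step,
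$$V_{t+1}\le V_t\,e^{2N_t\kappa_t}.$$

A typical plain step satisfies a better bound. By Lemma 2(b), $\nu$ exceeds the geometric weights $q_1(1-q_1)^a$ by total mass at most $N^{-10}$. Put $r=nq_1$ and $U=n/N$. Comparing the sum with an integral gives
$$\kappa_t\le q_1+N^{-10},\qquad \Psi(n)\le2+n\,h(r),\qquad h(r)=\frac1r\int_0^r\frac{1-e^{-x}}x\,dx .$$
Therefore
$$V_{t+1}\le(1+2N^{-1/4})\,V_t\,h(r)\,(1+r/U)^2,\qquad r/U\le2N^\zeta .$$
We have $h<1$, $h(r)=1-r/4+O(r^2)$ near zero, and $h(r)\sim(\log r)/r$ at infinity. Hence $1/h(r)\ge1+cr/\log(2+r)$.

If $U\le N^{\eta/2}$, then $V_t(1+r/U)^2\le1/10$. Otherwise $(1+r/U)^2\le1+rN^{-\eta/3}\le1/h(r)$. In both cases
$$V_{t+1}\le(1+2N^{-1/4})\max\{V_t,1/10\}.$$
Combining the two kinds of step through (3.2) and (R6) gives $V_T\le2e^{1/2}/10<1$.

For small $\eta$ and large $X$, the failure probabilities sum to at most $X^{-\zeta/4}$. ∎

## 4 Results

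### 4.1 Prisoner's dilemma

Every level of cooperation is available to the learners. The strategy that always plays 0 is its own best response. For $1\le m<k$, consider the Win-Stay-Lose-Shift strategy that plays $m$ after $(m,m)$ or $(0,0)$, and $0$ otherwise.

Against this strategy, a deviation from $m$ gains at most $m$ and costs $\delta(\gamma-1)m>m$. A deviation from $0$ is costly and delays the return to $m$. So the strategy is its own unique best response, and two players using it reach $(m,m)$ from every state within two rounds.

Our main result shows how little of this range is reached.

**Theorem 1.** *There are absolute constants $C$ and $\beta\in(0,1)$ such that, for all $k\ge2$, $\delta\in(0,1)$ and $\gamma\ge2k/\delta$, a uniformly random initial strategy satisfies*
$$\mathbb P(\Lambda\ge x)\le Cx^{-\beta}\qquad\text{for all }x\ge1 .$$
*Conversely, for every $x$ there are $c(x)>0$ and $k_0(x)$ such that, under the same assumptions, $\mathbb P(\Lambda\ge x)\ge c(x)$ whenever $k\ge k_0(x)$.*

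*Proof.* Let $X$ be large, and choose $M$ with $X^{10/\alpha}\le M<2X^{10/\alpha}$. For the upper bound it suffices to show that
$$\mathbb P(\Lambda\ge M^5)\le3X^{-\zeta/4}. \tag{4.1}$$
This is trivial if $k\le M^5$, so assume $k>M^5$.

*Step 1: all very light classes disappear.* Call a class *tiny* if its mass is below $M^{-2}$, and let $K_t$ count the tiny classes. Let $t_M\le t<T$. No leader is tiny, by (R2). By Lemma 6(a), the number $G$ of followers that are not tiny is at least $n(1-2N^{-\alpha/300})$.

A tiny follower $i$ selects the same index as one of these $G$ followers unless one of three things happens: $i$ is displaced, none of them shares the index $Y_i$, or a displaced one shares it. Given $\mathcal G_t$, these events have total probability at most
$$N^{-0.9}+\Psi'(G)+N^{0.07}\kappa_t\le(1-c_1g_t)\frac{\Psi(n)}n\big(1+CN^{-\alpha/300}\big),$$
by Lemma 3 and (3.9). In a typical step $n_{t+1}\ge(1-N^{-1/4})\Psi(n)$. Hence, for a suitable $C$,
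$$H_t=\frac{K_t}{n_t}\ \prod_{v=t_M}^{t-1}\Big[(1-c_1g_v)\big(1+CN_v^{-\alpha/300}\big)\Big]^{-1}$$
is a nonnegative supermartingale, if we stop it at $T$ and set it to zero after an atypical step. It starts at a value at most 1.

If $T$ is regular, then $N_T\le X$ and $n_T\le X^2$. If also $K_T\ge1$, then (R5) and (3.2) give
$$H_T\ge X^{-2}\big(6M^{2\zeta}(X/M)^\alpha\big)^{-1}\ge X .$$
This has probability at most $1/X$.

*Step 2: the dynamics are trapped.* Suppose $T$ is regular and $K_T=0$. We claim that each class contains at least $kM^{-4}$ colours with consecutive labels.

If the class contains a colour revealed in a step with $N_v\le M^3$, it contains a whole leader of that step. The colours of this leader that were revealed in that step have consecutive labels, and mass at least $N_v^{-1.02}/2\ge M^{-4}$.

Otherwise, note that steps with $N_v>M^3$ reveal total mass at most $M^{-2}/2$. So the class has mass at least $M^{-2}/2$ still unrevealed at time $T$, and these colours receive consecutive labels. This proves the claim.

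Divide the labels into consecutive blocks of length $\lfloor kM^{-4}/2\rfloor$, ignoring any remainder. Every class contains a block. Except with probability $CM^9e^{-M/4}$, each row and column of the square $\{0,\dots,M^5-1\}^2$ contains a label from each block.

On this event every class has a cell in every row and column of that square. This remains true at all later times, because classes only merge. All positions at time $T$ are below $M^5$, so by Lemma 1(b) they stay below $M^5$ forever. Together with Proposition 7 this proves (4.1).

*Step 3: the lower bound.* Take $X$ large with $\sqrt X/2-1\ge x$, and take $k>X$. With probability at least $1/2$, time $T$ is regular, and then $\sqrt X\le N\le X$. Condition on $\mathcal F_T$.

Leader 1 has position $b\ge n-1\ge N/2-1$. By (R3), its line has a cell $e$ that is not old, with index $a\in[\sqrt N,2\sqrt N]$. Consider the following event for the cells of the square of (R3) that are not old. The cell $e$ and all cells outside its row and column belong to leader 1, and the remaining ones do not. Since $X^{-2}\le q_1\le1/2$, its probability is bounded below in terms of $X$ alone.

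On this event, the row and column of the square through $e$ meet leader 1 only at $e$. Every other row and column meets it at an index at most $N^{0.07}+1$, which is below $a$ and $b$. By Lemma 1(b) and induction, leader 1 remains the highest class, never merges, and alternates between the positions $b$ and $a$. Hence $\Lambda\ge b\ge x$. ∎

### 4.2 Pricing games

We now drop (H). Consider a symmetric game with a continuous profit function $u$ on $[0,1]^2$, played on a grid of $k$ equally spaced prices. Assume that each $b$ has a unique static best reply $\phi(b)$, and that the iterates $\phi^t$ converge uniformly to a constant $p^*$. Then $\phi$ is continuous, and $(p^*,p^*)$ is the only pure Nash equilibrium. This covers the logit duopoly of [6] on a compact price interval, where $\phi$ is a contraction.

The players start from uniformly random strategies and take turns. The player whose turn it is keeps its strategy if, in every state, its action has Q-value within $\xi$ of the maximum. Otherwise it adopts the best response. A tolerance of this kind is used in Decentralized Q-learning [2].

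**Theorem 2.** *Fix such a game, $\delta\in(0,1)$ and $d>0$. For every sufficiently small fixed $\xi>0$, the following holds with probability tending to one as $k\to\infty$. The strategies stop changing after a number of turns bounded independently of $k$, and the final strategies prescribe prices within $d$ of $p^*$ in every state.*

*Proof.* Call an initial strategy *rich* if, for all intervals $I,J\subset[0,1]$ of length $k^{-1/3}$, every row and column has a cell with index in $I$ and colour in $J$. By a union bound, both initial strategies are rich with probability tending to one.

For a rich $\sigma_0$, we show by induction on $t$ that $\sigma_t$ plays $\phi^t(y)+o(1)$ on colour $y$, uniformly in $y$. Here $t$ is fixed and $k\to\infty$.

Assume this for $t$. Put $m(b)=u(\phi(b),b)$, and let $y^*$ maximize $m\circ\phi^t$, with maximum $m^*$. No round against $\sigma_t$ pays more than $m^*+o(1)$. By richness, the responder can always choose a price within $o(1)$ of its static best reply that leads to a colour within $o(1)$ of $y^*$.

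So a state in which the opponent plays $b$ has value at least $m(b)+\delta m^*/(1-\delta)-o(1)$. In that state, action $a$ has Q-value at most $u(a,b)+\delta m^*/(1-\delta)+o(1)$. Any action with Q-value within $\xi$ of the maximum therefore satisfies
$$u(a,b)\ge m(b)-\xi-o(1). \tag{4.2}$$
With $\xi=0$, compactness gives $a=\phi(b)+o(1)$, which completes the induction.

Once a player keeps its strategy at a turn other than the first, neither changes again. Until then, the strategies are successive best responses to one of the two initial strategies.

If both strategies take all their values close enough to $p^*$, depending on $\xi$ and $\delta$, each passes the tolerance test against the other, by continuity. So the process stops after a bounded number of turns. At that point (4.2) holds for both players in every state. For small $\xi$, compactness and uniqueness of the equilibrium place all these price pairs within $d$ of $(p^*,p^*)$. ∎

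## 5 Simultaneous and inertial updating

In the sample batch dynamics of [14], both players update after every batch. In [16] they alternate, and in [2] they update with inertia. Theorem 1 covers the exact best-response version of each schedule.

We measure the outcome by the collusion index. This is the players' mean payoff in a round, scaled to be 0 under mutual defection and 1 under full cooperation. For the action pair $(a,b)$ it equals $(a+b)/(2(k-1))$.

**Corollary 8.** *Assume (H), and let both initial strategies be uniformly distributed. After each batch, let any subset of the players adopt the best response to the opponent's previous strategy, with each player doing so infinitely often. With probability at least $1-2Cx^{-\beta}$, both players eventually use only actions below $x$, in all states. The highest collusion index that occurs infinitely often has expectation $O(k^{-\beta})$.*

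*Proof.* At any time, each player's strategy is $\mathrm{BR}^m$ of one of the two initial strategies, for some $m$. The smaller of the two exponents never decreases, and it has increased once both players have updated. So both exponents tend to infinity. All actions are then eventually bounded by the larger of the two values of $\Lambda$. Apply Theorem 1 to each initial strategy, and sum the tail bound over $1\le x<k$. ∎

## 6 Conclusion

In the high-stakes prisoner's dilemma, the absorbing states cover all $k$ levels of cooperation, but learning from a uniformly random start reaches only a level of order one. A list of equilibria, even with local convergence to each of them, can therefore give a very different picture from their basins. The cause is that exact best responses merge the level sets of a strategy until every reward is cheap to obtain.

Our exponent $\beta$ is very small, and the proof gives no useful number for a grid of 15 prices. We have not proved the analogue of Theorem 1 for fixed $\gamma$, or Theorem 2 with zero tolerance. In the first case many classes can compete to be the responder's target. In the second, a class's new position also depends on its old one, so property (U) is lost.

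Lemma 1 also indicates where to look for learning rules that behave differently. Finite-batch noise [4] and soft updates [10] can split classes, which exact best responses never do. Whether this can keep the likelihood of substantial cooperation away from zero as $k$ grows is an open question.
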